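# Why Do Explicit and Implicit Reward Models Generalize Differently? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be turned into a reward model by adding a linear head, which gives an *explicit reward model (EX-RM)*, or by reading off its log probabilities, which gives an *implicit reward model (IM-RM)*. Razin et al. (2025) proved that the two can behave very differently on unseen tokens. With fixed hidden representations and single-token responses, the IM-RM stays at chance, whereas the EX-RM eventually ranks correctly every pair that the max-margin separator does. However, their proof imports its hardest step, the convergence of gradient descent to the max-margin direction. We give a short, self-contained proof of the whole theorem. It rests on one inequality: the squared distance of the iterates from the max-margin axis grows by at most a constant times their progress along that axis. The argument needs no descent lemma, convexity of the loss, duality, or genericity of the data. It also holds for every constant learning rate.

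## 1 Introduction

Reward models score responses during the post-training and inference of language models. Two common types are *explicit reward models (EX-RMs)* (Ouyang et al., 2022) and *implicit reward models (IM-RMs)* (Rafailov et al., 2023). Even when trained on the same preferences with the same loss, IM-RMs have been observed to generalize worse (Lin et al., 2024). Razin et al. (2025) traced this gap to a dependence on the identity of tokens. Their main theorem (Theorem 2 therein) makes the explanation rigorous in a simplified setting: both models fit the training set, but only the EX-RM can transfer what it learned to new tokens.

The failure of the IM-RM is easy to see, since the parameters attached to an unseen token never change. The success of the EX-RM is the difficult part. Razin et al. (2025) obtain it from the implicit bias theorem of Soudry et al. (2018), which has a long proof. Later proofs of that theorem for general separable data are shorter, but they still begin by analyzing how the loss decreases. Is such an analysis necessary?

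We show that it is not. We track only two quantities: the progress of the iterates along the max-margin axis and their distance from it. A direct calculation shows that the first diverges, while the second grows at most like the square root of the first (Section 3.1). This single fact yields both the fitting of the training set, for the two reward models, and the generalization of the EX-RM (Section 3.2). The decomposition we use is known from analyses of the perceptron and of logistic regression on generic data. Our contribution is to see that a crude bound on the distance suffices, and that it holds for all separable data (see Section 4).

The complete proof is in Appendix A and invokes no outside result.

## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary. A language model maps each token sequence $\mathbf v\in\mathcal V^*$ to a *hidden representation* $\mathbf h_{\mathbf v}\in\mathbb R^D$. Given an *unembedding matrix* $\mathbf U\in\mathbb R^{|\mathcal V|\times D}$, the probability of a token $y$ following a prompt $\mathbf x$ is
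$$\pi_{\mathbf U}(y\mid\mathbf x)=\mathrm{softmax}(\mathbf U\mathbf h_{\mathbf x})_y .$$
We write $\mathbf e_y$ for the standard basis vector of $y$ and $\sigma(b)=1/(1+e^{-b})$ for the sigmoid. Matrices carry the Frobenius inner product.

### 2.1 Reward Models

**Explicit reward model (EX-RM).** For a linear head $\mathbf u\in\mathbb R^D$, the reward is
$$r_{\mathbf u}(\mathbf x,y):=\langle\mathbf u,\mathbf h_{\mathbf x,y}\rangle .$$

**Implicit reward model (IM-RM).** For a fixed $\beta>0$, and with the initial model as the reference, the reward is
$$r_{\mathbf U}(\mathbf x,y):=\beta\ln\frac{\pi_{\mathbf U}(y\mid\mathbf x)}{\pi_{\mathbf U(0)}(y\mid\mathbf x)} .$$

**Training objective.** The training set $\mathcal D_{\mathcal T}$ consists of $n\ge1$ preferences $(\mathbf x_i,y_i^+,y_i^-)$, in which $y_i^+$ is chosen over $y_i^-$. Both models run gradient descent, with a constant learning rate $\eta$, on the loss of Bradley and Terry (1952):
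$$\mathcal L(r):=-\frac1n\sum_{i=1}^n\ln\sigma\big(r(\mathbf x_i,y_i^+)-r(\mathbf x_i,y_i^-)\big).$$
We denote the iterates by $\mathbf u(t)$ and $\mathbf U(t)$.

### 2.2 Accuracy

**Definition 1.** Let $\mathcal S$ be a nonempty finite set of preferences. The *accuracy* $\mathrm{acc}_{\mathcal S}(r)$ is the average score over $(\mathbf x,y^+,y^-)\in\mathcal S$. A preference scores $1$, $1/2$, or $0$ according to whether $r(\mathbf x,y^+)-r(\mathbf x,y^-)$ is positive, zero, or negative.

## 3 Theory: One Inequality Yields Both Fitting and Generalization

We first bring the training of both reward models to a common form and determine where it leads (Section 3.1). The generalization gap is then a direct consequence (Section 3.2). The three assumptions below are exactly those of Razin et al. (2025).

### 3.1 Learning Dynamics

**Assumption 1.** Training changes only $\mathbf u$ for the EX-RM and only $\mathbf U$ for the IM-RM. The hidden representations stay fixed.

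**Assumption 2.** Every response in $\mathcal D_{\mathcal T}$ is a single token.

As Razin et al. (2025) observed, both problems are now instances of logistic regression. That is, for suitable features $\mathbf z_1,\dots,\mathbf z_n$, each follows the recursion
$$\mathbf w_{t+1}=\mathbf w_t+\frac\eta n\sum_{i=1}^n\sigma\big(-\langle\mathbf w_t,\mathbf z_i\rangle\big)\,\mathbf z_i \tag{1}$$
(derivation in Appendix A.2). Proposition 1 is the only fact about this recursion that we need.

**Proposition 1.** *Let $\mathbf z_1,\dots,\mathbf z_n$ be vectors in a finite-dimensional Euclidean space, and suppose that some vector has a positive inner product with each of them. Let $\mathbf w^*$ be the shortest vector satisfying $\langle\mathbf w^*,\mathbf z_i\rangle\ge1$ for all $i$. Then, for every $\eta>0$, every $\mathbf w_0$, and every vector $\mathbf d$, the iterates of Equation (1) satisfy*
$$\langle\mathbf w^*,\mathbf d\rangle>0\quad\Longrightarrow\quad\lim_{t\to\infty}\langle\mathbf w_t,\mathbf d\rangle=\infty .$$

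*Proof sketch (full proof in Appendix A.1).* Write $\mathbf w_t=a_t\mathbf w^*+\mathbf v_t$ with $\mathbf v_t\perp\mathbf w^*$. Since $\mathbf w^*$ is shortest, some example has margin at most $a_t$. That example alone increases $a_t$ by a constant times $\sigma(-a_t)$, so $a_t\to\infty$. Once $a_t\ge0$, no example can push $\mathbf v_t$ outward by more than a constant times the same quantity. Hence, for some constant $C$,
$$\|\mathbf v_{t+1}\|^2-\|\mathbf v_t\|^2\le C\,(a_{t+1}-a_t).$$
Summing over $t$ gives $\|\mathbf v_t\|=O(\sqrt{a_t})$, so the term $a_t\mathbf w^*$ dominates. ∎

### 3.2 The Generalization Gap

**Assumption 3.** Some EX-RM and some IM-RM attain accuracy one on $\mathcal D_{\mathcal T}$.

Under this assumption, the max-margin separator of the training representations is well defined:
$$\mathbf u^*:=\operatorname*{argmin}_{\mathbf u\in\mathbb R^D}\|\mathbf u\|^2\quad\text{s.t.}\quad\big\langle\mathbf u,\mathbf h_{\mathbf x_i,y_i^+}-\mathbf h_{\mathbf x_i,y_i^-}\big\rangle\ge1\ \text{ for all }i .$$

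Theorem 1 below is Theorem 2 of Razin et al. (2025) with one hypothesis removed. They require $\eta<2B^{-2}\min\{\beta^{-2},1\}$, where $B$ is the largest norm of a training representation, whereas we allow any $\eta>0$.

**Theorem 1.** *Suppose that Assumptions 1, 2, and 3 hold. Fix any $\eta>0$ and any initializations $\mathbf u(0)$ and $\mathbf U(0)$. Let $\mathcal D_{\mathcal E}$ be a nonempty finite set of preferences whose prompts are arbitrary and whose responses are single tokens that are not responses in $\mathcal D_{\mathcal T}$. Then:*

- ***Both models fit the training set.*** *As $t\to\infty$, the losses $\mathcal L(r_{\mathbf u(t)})$ and $\mathcal L(r_{\mathbf U(t)})$ tend to $0$, and the accuracies $\mathrm{acc}_{\mathcal D_{\mathcal T}}(r_{\mathbf u(t)})$ and $\mathrm{acc}_{\mathcal D_{\mathcal T}}(r_{\mathbf U(t)})$ tend to $1$.*

- ***The IM-RM stays at chance on unseen tokens.*** *For every $t\ge0$, we have $\mathrm{acc}_{\mathcal D_{\mathcal E}}(r_{\mathbf U(t)})=1/2$.*

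- ***The EX-RM inherits the correct rankings of $\mathbf u^*$.*** *There is a $t_0\ge0$ such that, for every $t\ge t_0$,*
$$\mathrm{acc}_{\mathcal D_{\mathcal E}}(r_{\mathbf u(t)})\ge\frac{\big|\{(\mathbf x,y^+,y^-)\in\mathcal D_{\mathcal E}:\langle\mathbf u^*,\mathbf h_{\mathbf x,y^+}\rangle>\langle\mathbf u^*,\mathbf h_{\mathbf x,y^-}\rangle\}\big|}{|\mathcal D_{\mathcal E}|}.$$

*Proof sketch (full proof in Appendix A.2).* For the first claim, apply Proposition 1 with $\mathbf d$ equal to a training feature. For the third, apply it with $\mathbf d$ equal to an evaluation feature. The second holds because no update touches the row of $\mathbf U$ that belongs to an unseen token. ∎

## 4 Related Work

**Explicit vs implicit reward models.** The statement of Theorem 1, the reduction to logistic regression, and the observation about unseen rows are due to Razin et al. (2025). For the remaining claims, they bound the Hessians of both losses and appeal to two results of Soudry et al. (2018): Lemma 1 for convergence of the loss and Theorem 3 for convergence in direction. Proposition 1 replaces all of these steps.

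**Proofs of the max-margin bias.** Convergence in direction was first proved by Soudry et al. (2018), through an asymptotic expansion that needs a separate construction for degenerate datasets. Gunasekar et al. (2018) bound the normalized margin for the exponential loss using a descent inequality. Ji and Telgarsky (2018) combine such an inequality with Fenchel–Young duality, norm estimates, and a warm start for the logistic loss. Ji and Telgarsky (2021) analyze mirror descent on a dual problem.

The simplest earlier proof we know that covers all separable data is that of Ji et al. (2020). It first uses a descent condition to show that the loss vanishes and the norm diverges. It then identifies the limiting direction $\bar{\mathbf u}$ of the regularization path, and shows that $(1+\alpha)\|\mathbf w\|\bar{\mathbf u}$ has no larger loss than $\mathbf w$ once $\|\mathbf w\|$ exceeds a threshold depending on $\alpha>0$. Finally, it converts this comparison into a bound on the angle by convexity, controls the discretization error, and lets $\alpha\to0$. Our proof has no preliminary analysis of the loss, no comparison path, and no auxiliary limit. Its discretization error takes one line, and the only use it makes of the logistic function is through monotonicity and elementary pointwise bounds.

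**Tracking the orthogonal component.** The ideas closest to ours come from two sources. The first is the perceptron argument of Novikoff (1962), in the form that Martinetz (2004) gave for the MinOver algorithm of Krauth and Mézard (1987). MinOver always updates on a worst example, and its component orthogonal to the optimal direction grows at most like $\sqrt t$. Our inequality is the counterpart for logistic weights, with $a_t$ in the role of $t$.

The second is the work of Ji and Telgarsky (2019), who show that the logistic gradient stops pushing the orthogonal component outward once that component is large. Our Equation (4) is a variant of their estimate. Wu et al. (2023) use the same decomposition to handle any constant learning rate and, as we do, deduce convergence of the loss afterward. Both works keep the orthogonal component *bounded*, and for this they assume non-degenerate data whose support vectors span the dataset. Theorem 1 makes no such assumption. By letting the orthogonal component grow, and charging its growth to $a_t$, we dispense with the assumption and with the geometric constants that come with it.

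**Large learning rates.** Wu et al. (2024) showed that, for any constant learning rate, gradient descent on separable logistic regression eventually enters a phase in which the loss decreases monotonically. We therefore regard the removal of the learning rate bound as a by-product. Its interest here is that the proof never has to distinguish between the two phases.

## 5 Conclusion

We gave an elementary proof of the generalization gap between EX-RMs and IM-RMs established by Razin et al. (2025). Its core is that gradient descent moves without bound along the max-margin axis while staying inside a paraboloid around it. This accounts for both the fitting of the training set and the generalization of the EX-RM.

### 5.1 Limitations and Future Work

**Rates.** The bound $\|\mathbf v_t\|=O(\sqrt{a_t})$ is enough for Theorem 1, but it is crude, and our constant $C$ grows linearly with $n$. The longer analyses of Soudry et al. (2018) and Wu et al. (2023) give finer information, including boundedness of $\mathbf v_t$ for non-degenerate data.

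**Scope.** Like the original theorem, ours concerns fixed representations and single-token responses. Proposition 1 applies to an EX-RM with responses of any length. For an IM-RM with longer responses, the softmax normalizers no longer cancel, so a different argument would be needed.

## A Deferred Proofs

### A.1 Proof of Proposition 1

The constraints $\langle\mathbf w,\mathbf z_i\rangle\ge1$ define a nonempty closed convex set that excludes the origin, so $\mathbf w^*$ exists, is unique, and is nonzero. Write $\mathbf w_t=a_t\mathbf w^*+\mathbf v_t$ with $\mathbf v_t\perp\mathbf w^*$, and set
$$\mathbf g_t:=\mathbf w_{t+1}-\mathbf w_t,\qquad s_t:=\frac\eta n\sum_{i=1}^n\sigma\big(-\langle\mathbf w_t,\mathbf z_i\rangle\big)\le\eta,\qquad R:=\max_i\|\mathbf z_i\| .$$

**The iterates advance along the axis.** Let $m:=\min_i\langle\mathbf w_t,\mathbf z_i\rangle$. For all small $\varepsilon>0$, the vector
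$$\mathbf w^*+\varepsilon(\mathbf w_t-m\mathbf w^*)=(1-\varepsilon m)\,\mathbf w^*+\varepsilon\,\mathbf w_t$$
has inner product at least $(1-\varepsilon m)+\varepsilon m=1$ with every $\mathbf z_i$. It is therefore no shorter than $\mathbf w^*$. Differentiating its squared norm at $\varepsilon=0$ gives
$$0\le\langle\mathbf w^*,\mathbf w_t-m\mathbf w^*\rangle=(a_t-m)\|\mathbf w^*\|^2, \tag{2}$$
that is, $m\le a_t$. Using $\langle\mathbf w^*,\mathbf z_i\rangle\ge1$, and then keeping only the term of $s_t$ that attains $m$, we get
$$\|\mathbf w^*\|^2(a_{t+1}-a_t)=\langle\mathbf w^*,\mathbf g_t\rangle\ \ge\ s_t\ \ge\ \frac\eta n\,\sigma(-a_t). \tag{3}$$
Thus $a_t$ is increasing. If it were bounded above, Equation (3) would bound its increments below by a positive constant, a contradiction. Hence $a_t\to\infty$. Fix $T$ with $a_T\ge0$.

**The iterates stay near the axis.** Let $t\ge T$. Since $a_t\ge0$, we have $\langle\mathbf w_t,\mathbf z_i\rangle\ge a_t+\langle\mathbf v_t,\mathbf z_i\rangle$ for every $i$. The inequalities $b\le e^b$ and $0<\sigma(b)\le e^b$, valid for all real $b$, then give
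$$\sigma\big(-\langle\mathbf w_t,\mathbf z_i\rangle\big)\,\langle\mathbf v_t,\mathbf z_i\rangle\ \le\ e^{-\langle\mathbf w_t,\mathbf z_i\rangle}\,e^{\langle\mathbf v_t,\mathbf z_i\rangle}\ \le\ e^{-a_t}\ \le\ 2\sigma(-a_t), \tag{4}$$
where the last step uses $a_t\ge0$ again. Multiplying by $\eta/n$, summing over $i$, and applying Equation (3) yields
$$\langle\mathbf v_t,\mathbf g_t\rangle\le2\eta\,\sigma(-a_t)\le2n\,s_t .$$
Moreover, $\|\mathbf g_t\|^2\le R^2s_t^2\le\eta R^2s_t$. The vector $\mathbf v_{t+1}$ is the projection of $\mathbf v_t+\mathbf g_t$ onto the orthogonal complement of $\mathbf w^*$. Therefore, by Equation (3) once more,
$$\|\mathbf v_{t+1}\|^2\le\|\mathbf v_t+\mathbf g_t\|^2\le\|\mathbf v_t\|^2+(4n+\eta R^2)\,s_t\le\|\mathbf v_t\|^2+C\,(a_{t+1}-a_t),$$
where $C:=(4n+\eta R^2)\|\mathbf w^*\|^2$.

**The axis dominates.** Summing the last inequality from time $T$ gives $\|\mathbf v_t\|^2\le\|\mathbf v_T\|^2+Ca_t$ for all $t\ge T$. So, whenever $\langle\mathbf w^*,\mathbf d\rangle>0$,
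$$\langle\mathbf w_t,\mathbf d\rangle\ \ge\ a_t\langle\mathbf w^*,\mathbf d\rangle-\|\mathbf d\|\sqrt{\|\mathbf v_T\|^2+Ca_t}\ \longrightarrow\ \infty . \qquad\blacksquare$$

### A.2 Proof of Theorem 1

For any prompt $\mathbf x$ and tokens $y^+,y^-$, each model satisfies
$$r(\mathbf x,y^+)-r(\mathbf x,y^-)=\big\langle\mathbf w,\phi(\mathbf x,y^+,y^-)\big\rangle, \tag{5}$$
with the following choices:

| Model | $\mathbf w$ | $\phi(\mathbf x,y^+,y^-)$ |
|---|---|---|
| EX-RM | $\mathbf u$ | $\mathbf h_{\mathbf x,y^+}-\mathbf h_{\mathbf x,y^-}$ |
| IM-RM | $\mathbf U-\mathbf U(0)$ | $\beta\,(\mathbf e_{y^+}-\mathbf e_{y^-})\,\mathbf h_{\mathbf x}^\top$ |

For the EX-RM this is the definition. For the IM-RM, the softmax normalizer cancels in
$$\ln\pi_{\mathbf U}(y^+\mid\mathbf x)-\ln\pi_{\mathbf U}(y^-\mid\mathbf x)=(\mathbf e_{y^+}-\mathbf e_{y^-})^\top\mathbf U\mathbf h_{\mathbf x},$$
and we subtract the same identity at $\mathbf U(0)$ and multiply by $\beta$.

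Set $\mathbf z_i:=\phi(\mathbf x_i,y_i^+,y_i^-)$. By Equation (5), the loss equals $-\frac1n\sum_i\ln\sigma(\langle\mathbf w,\mathbf z_i\rangle)$. Since $\mathbf w$ is a translate of the trained parameter and $(\ln\sigma)'(b)=\sigma(-b)$, gradient descent is exactly Equation (1). Assumption 3 says that some $\mathbf w$ has $\langle\mathbf w,\mathbf z_i\rangle>0$ for all $i$. Thus Proposition 1 applies to both models, and for the EX-RM we have $\mathbf w^*=\mathbf u^*$.

**Both models fit the training set.** Since $\langle\mathbf w^*,\mathbf z_i\rangle\ge1$, Proposition 1 with $\mathbf d=\mathbf z_i$ gives $\langle\mathbf w_t,\mathbf z_i\rangle\to\infty$ for every $i$. Hence the loss tends to $0$, and the training accuracy is eventually $1$.

**The IM-RM stays at chance on unseen tokens.** Here $\mathbf w_0=0$, so each $\mathbf w_t$ is a linear combination of $\mathbf z_1,\dots,\mathbf z_n$. Its row for any token that is not a training response is therefore zero. For a preference in $\mathcal D_{\mathcal E}$, the matrix $\phi(\mathbf x,y^+,y^-)$ is supported on such rows, so the difference in Equation (5) vanishes. Every evaluation preference is a tie, and the accuracy is $1/2$ at all times.

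**The EX-RM inherits the correct rankings of $\mathbf u^*$.** Take a preference in $\mathcal D_{\mathcal E}$ with $\langle\mathbf u^*,\mathbf h_{\mathbf x,y^+}\rangle>\langle\mathbf u^*,\mathbf h_{\mathbf x,y^-}\rangle$. Proposition 1 with $\mathbf d=\mathbf h_{\mathbf x,y^+}-\mathbf h_{\mathbf x,y^-}$ shows that $r_{\mathbf u(t)}(\mathbf x,y^+)>r_{\mathbf u(t)}(\mathbf x,y^-)$ for all large $t$. As $\mathcal D_{\mathcal E}$ is finite, one time $t_0$ serves all such preferences. From then on each of them scores $1$, and all others score at least $0$, which is the claimed bound. $\blacksquare$
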